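# An Additive Law for Reliable Frequency Identification and Its Exact Range of Validity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Say that a class of recursive functions has *odds* $n$ on a set $\mathfrak M$ of total functions if $1/(n+1)$ is the best frequency with which it can be identified reliably on $\mathfrak M$. We ask for the odds of identifying two functions together, one from each of two nonempty classes. For reliability on all total functions the odds add exactly, for both EX and BC, provided that one class is recursively bounded. We then determine all sets $\mathfrak M$, closed downward under Turing reducibility, on which this law holds. For EX they are the sets containing a function of PA degree. For BC they are the sets containing a function of PA degree relative to $\emptyset''$. On every other such set there are classes of 0-1 valued functions whose Cartesian powers all have the same positive odds. Without a bound on the values, such classes exist on every one of these sets.

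## 1. INTRODUCTION

A reliable inference machine must report its own failures. On each function from a prescribed set $\mathfrak M$, it either succeeds or issues infinitely many error messages (cf. Blum and Blum, 1975; Minicozzi, 1976). Kinber and Zeugmann (1991) combined this requirement with the frequency identification of Podnieks (1974) and Pitt (1989). They showed that the resulting notion coincides with one-sided error probabilistic inference, and that its breakpoints are $1,1/2,1/3,\dots$. So a class that can be inferred in this way has a best frequency $1/(n+1)$. We call $n$ its *odds*.

Kinber and Zeugmann also proved that reliability makes unions free: if two classes are reliably identifiable with some frequency, then so is their union. We ask the corresponding question for products. *If one function from $U$ and one from $V$ are presented together, with what frequency can both be identified reliably?*

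Independent runs multiply the success probabilities, but a counting argument does better: the odds of $U\times V$ are at most the sum of the odds of $U$ and $V$. The real question is whether a machine can save more by using one function as information about the other. Our results are as follows.

1. Under reliability on all total functions, nothing more can be saved if one of the classes is recursively bounded. Best frequencies $1/m$ and $1/n$ then give best frequency exactly $1/(m+n-1)$ (Theorem 2). This holds for every such pair of nonempty classes, and not only for specially constructed ones.

2. Let $\mathfrak M$ be closed downward under Turing reducibility. For EX, the law holds on $\mathfrak M$ iff $\mathfrak M$ contains a function of PA degree. For BC, it holds iff $\mathfrak M$ contains a function of PA degree relative to $\emptyset''$ (Theorem 7). Thus reliability on the limiting recursive functions enforces the law for EX, whereas for BC even reliability on all $\emptyset''$-recursive functions does not.

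3. Below these thresholds, or without the bound on the values, there are classes with positive odds for which any finite number of functions costs no more than one (Theorem 6).

The closest earlier result concerns enumerability. Call a number-theoretic function $n$-enumerable if, for each argument, one can effectively enumerate at most $n$ candidates including its value. Tantau's (2003) cross product theorem extends Beigel's (1987) nonspeedup theorem. It says that if $F\times G$ is $(m+n)$-enumerable, then $F$ is $m$-enumerable or $G$ is $n$-enumerable. We borrow the case distinction behind it: either every first argument has a partner that produces many candidates, or some first argument has none. There the partner is a number and can be searched for. Here it is a function and may be nonrecursive, and in the BC case the machine gives no final answer that could be read off. These differences produce the two thresholds.

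Learning several functions together was studied by Kinber, Smith, Velauthapillai, and Wiehagen (1993), who require $a$ out of $b$ functions to be learned in finite time. For direct sum questions in statistical learning, see Hanneke, Moran, and Waknine (2024). We know of no earlier lower bound of the present kind for reliable inference.

In Section 3.4 the law is also used to give short answers to two questions left open by Kinber and Zeugmann (1991). A table at the end of Section 3 summarizes where the law holds.

## 2. BASIC DEFINITIONS AND NOTATIONS

For recursion theory we refer to Rogers (1967). The sets of total and of recursive functions on $\mathbb N$ are $\mathbb{TF}$ and $\mathbb R$. We fix an acceptable numbering $\varphi$ with a complexity measure $\Phi$. We write $f[x]$ for the string $f(0)\cdots f(x-1)$, and $f'$ for the jump of $f$. A *predicate* is a 0-1 valued total function. A class is *bounded* if there is a $b\in\mathbb R$ such that $g(x)\le b(x)$ for all its members $g$ and all $x$.

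A recursive bijection $\langle\cdot,\cdot\rangle:\mathbb N^2\to\mathbb N$ is applied pointwise to functions and to strings of equal length. We set
$$U\times V=\{\langle f,g\rangle : f\in U,\ g\in V\}.$$
Longer tuples and the powers $U^k$ are formed by iteration.

A $\Pi^0_1$ *class* is the set $[T]\subseteq\mathbb{TF}$ of infinite paths through a recursive tree $T$. A $\Sigma^0_2$ *class* is the union of a recursive sequence of $\Pi^0_1$ classes. A member $g$ of a class is *isolated* if no other member extends $g[x]$, for some $x$. We use three standard facts.

**(F1)** If $C$ is $\Pi^0_1$ and $b\in\mathbb R$, then $\{f:\exists g\le b\ \langle f,g\rangle\in C\}$ is $\Pi^0_1$, uniformly in $C$ and $b$. This follows from König's lemma.

**(F2)** A relation "$p\in L(f)$" is $\Sigma^0_2$ iff $L(f)$ is r.e. in $f'$, uniformly in $f$. The result of a halting computation with oracle $f'$ can be found in the limit from the strings $f[x]$, again uniformly.

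**(F3)** A function has *PA degree relative to* $X$ if it computes a predicate $a$ such that for no $e$ the value $\varphi^X_e(e)$ is defined and equal to $a(e)$. Such a function computes a member of every nonempty bounded $\Pi^0_1(X)$ class (cf. Jockusch and Soare, 1972; Simpson, 1977). The jump $X'$ has this property, and no $X$-recursive function has it. For $X=\emptyset$ we just say *PA degree*.

An inductive inference machine (IIM) outputs a program on each $f[x]$. It EX-identifies $f$ if its programs converge to a program for $f$. It $\mathrm{BC}^a$-identifies $f$ if almost all its programs compute $f$ on all but at most $a$ arguments, and $\mathrm{BC}=\mathrm{BC}^0$. It BC-identifies $f$ *with frequency* $p$ if its correct outputs have lower density at least $p$. For EX-identification with frequency $p$, one correct program must occur with lower density at least $p$.

Throughout, $I$ stands for EX or BC. A class is in $I_{\rm team}(n)$ if there are $n$ IIMs such that each member of the class is $I$-identified by one of them (cf. Smith, 1982). Pitt (1989) proved that
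$$I_{\rm freq}(1/n)=I_{\rm team}(n).$$

**DEFINITION 1** (Kinber and Zeugmann, 1991). Let $\mathfrak M\subseteq\mathbb{TF}$ and $U\subseteq\mathbb R$. We write $U\in\mathfrak M\text{-R}I_{\rm freq}(p)$ if there is a total IIM, which may mark any output as an error message, with two properties.

1. On every $f\in U$ it issues finitely many error messages.
2. It $I$-identifies with frequency $p$ every $f\in U\cup\mathfrak M$ on which it issues finitely many error messages.

The type $\mathfrak M\text{-RBC}^a$ is defined in the same way from $\mathrm{BC}^a$-identification.

**DEFINITION 2.** A *domain* is a set $\mathfrak M\subseteq\mathbb{TF}$ closed downward under Turing reducibility. The *odds* $d^I_{\mathfrak M}(U)$ are the least $n$ with $U\in\mathfrak M\text{-R}I_{\rm freq}(1/(n+1))$, or $\infty$ if there is no such $n$.

The empty domain gives ordinary frequency identification. Every other domain contains $\mathbb R$. Odds cannot decrease when $U$ or $\mathfrak M$ grows, and $d^{\rm BC}_{\mathfrak M}\le d^{\rm EX}_{\mathfrak M}$. By Section 3.1 of Kinber and Zeugmann (1991), finite odds $n$ also mean that $1/(n+1)$ is the best success probability of a one-sided error probabilistic IIM. So all results below apply to such machines too.

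**DEFINITION 3.** A domain is EX-*rich* if it contains a function of PA degree. It is BC-*rich* if it contains a function of PA degree relative to $\emptyset''$.

It will be convenient to replace programs by methods of prediction, as Podnieks (1974) did for BC. A *predictor* is an index $p$ of a partial recursive map $\psi_p$ from strings to numbers.

- It is *sound* for $f$ if $\psi_p(f[x])=f(x)$ whenever the left side is defined. This is a $\Pi^0_1$ condition.
- It is EX-*complete* for $f$ if it is sound and $\psi_p(f[x])$ is defined for all $x$.
- It is BC-*complete* for $f$ if it is sound and $\psi_p(f[x])$ is defined for almost all $x$.

The *amalgam* of finitely many predictors runs them in parallel and returns the first value obtained (cf. Case and Smith, 1983). If all of them are sound for $f$, so is the amalgam. If in addition one of them is complete, so is the amalgam.

**DEFINITION 4.** A *list operator* is a $\Sigma^0_2$ relation "$p\in L(f)$" such that, for all $f\in\mathbb{TF}$, every $p\in L(f)$ is sound for $f$. It has *width* $n$ if $|L(f)|\le n$ for all $f$. With $I$ fixed, $L$ *solves* $f$ if $L(f)$ contains an $I$-complete predictor for $f$. It is $\mathfrak M$-*reliable* if it solves every $f\in\mathfrak M$ with $L(f)\ne\emptyset$.

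## 3. RESULTS

### 3.1. *Envelopes and Lists of Predictors*

This section contains routine reformulations and the upper bound, which is a counting argument in the manner of Pitt (1989).

**PROPOSITION 1.** *Let $\mathfrak M$ be a domain, $U\subseteq\mathbb R$, and $n\in\mathbb N$. The following are equivalent.*

1. $d^I_{\mathfrak M}(U)\le n$.
2. *There is a $\Sigma^0_2$ class $W\supseteq U$, called an envelope, with $U\cup(W\cap\mathfrak M)\in I_{\rm team}(n+1)$.*
3. *Some $\mathfrak M$-reliable list operator of width $n+1$ solves every $f\in U$.*

*Proof.* (1) ⇒ (2). Let $W$ be the set of functions on which the IIM issues finitely many error messages, and apply Pitt's theorem.

(2) ⇒ (1). Write $W=\bigcup_sP_s$ with uniformly $\Pi^0_1$ classes $P_s$. Output the hypotheses of the team members in turn; the members may be assumed total. Keep a counter $s$, initially $0$. Whenever the data show that $f\notin P_s$, issue an error message and increase $s$. There are finitely many error messages iff $f\in W$.

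(2) ⇒ (3). For $f\notin W$ let $L(f)=\emptyset$. For $f\in W$, each team member $M$ contributes at most one predictor.

- For EX, it contributes $\sigma\mapsto\varphi_e(|\sigma|)$ if $M$ converges on $f$ to $e$ and this predictor is sound for $f$.
- For BC, consider the restrictions of $\sigma\mapsto\varphi_{M(\sigma)}(|\sigma|)$ to strings of length at least $t$. Then $M$ contributes the restriction with the least $t$ that is sound for $f$, if there is one.

These conditions are $\Sigma^0_2$. A member that identifies $f$ contributes a complete predictor.

(3) ⇒ (2). Let $W=\{f:L(f)\neq\emptyset\}$. By (F2), the $j$th team member can find in the limit the $j$th predictor $p$ enumerated into $L(f)$, if it exists. For EX, it outputs a program that generates a sequence by iterating $\psi_p$ from the empty string. For BC, on input $f[x]$ it outputs a program that starts with $f[x]$ and then iterates $\psi_p$. It identifies $f$ if $p$ is complete. Q.E.D.

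Let $L$ be a list operator and $f\in\mathbb R$. The *section* $L^f$ is obtained by replacing each $p\in L(\langle f,g\rangle)$ with the predictor
$$\tau\mapsto\text{second component of }\psi_p(\langle f[|\tau|],\tau\rangle),$$
and putting this into $L^f(g)$. Then $L^f$ is a list operator, and it solves $g$ if $L$ solves $\langle f,g\rangle$. It is $\mathfrak M$-reliable if $L$ is, because $\langle f,g\rangle\le_Tg$.

**PROPOSITION 2.** *Let $\mathfrak M$ be a domain, let $U,V\subseteq\mathbb R$ be nonempty, and write $d=d^I_{\mathfrak M}$.*

1. $\max\{d(U),d(V)\}\le d(U\times V)\le d(U)+d(V)$.
2. *If $\mathfrak M\ne\emptyset$ and $d(U)<\infty$, then $d(U)=d^I_{\mathbb R}(U)$.*
3. *If $U$ is a $\Sigma^0_2$ class, then $d(U)=d^I_\emptyset(U)$.*

*Proof.* (1) The first inequality follows by taking sections in either coordinate. For the second, let $L_1$ and $L_2$ be $\mathfrak M$-reliable list operators for $U$ and $V$, of widths $m+1$ and $n+1$. Using the jump of $h=\langle f,g\rangle$, enumerate $L_1(f)$ and $L_2(g)$ one element at a time. Add a predictor to $L(h)$ when both lists are first nonempty, and again after each later element. This predictor uses the amalgam of the current part of $L_1(f)$ for the first coordinate, and that of $L_2(g)$ for the second.

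At most $m+n+1$ predictors are added, and all are sound. The last one is complete if $L_1$ solves $f$ and $L_2$ solves $g$. This is the case if $h\in U\times V$. It is also the case if $h\in\mathfrak M$ and $L(h)\ne\emptyset$, since then $f,g\in\mathfrak M$ and both lists are nonempty.

(2) Clearly $d^I_{\mathbb R}(U)\le d(U)$. Let $W$ be an envelope for $\mathfrak M$, and $W_1$ an optimal envelope for $\mathbb R$. Identified functions are recursive, so $W\cap W_1\cap\mathfrak M\subseteq W_1\cap\mathbb R$. Hence the team belonging to $W_1$ works for $\mathfrak M$ with the envelope $W\cap W_1$.

(3) Use $U$ as its own envelope. Q.E.D.

### 3.2. *The Additive Law*

We prove the lower bound for classes of pairs that need not be products.

**THEOREM 1.** *Let $\mathfrak M$ be an $I$-rich domain, and let $Z\subseteq\mathbb R$ be nonempty. Put*
$$Z_f=\{g:\langle f,g\rangle\in Z\},\qquad U=\{f:Z_f\ne\emptyset\}.$$
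*Suppose that $\bigcup_fZ_f$ is bounded, and that $m\in\mathbb N$ satisfies $d^I_{\mathfrak M}(Z_f)\ge m$ for all $f\in U$. Then*
$$d^I_{\mathbb R}(U)+m\le d^I_{\mathfrak M}(Z).$$

*Proof.* Assume $n=d^I_{\mathfrak M}(Z)$ is finite. Let $L$ be an $\mathfrak M$-reliable list operator of width $n+1$ that solves all of $Z$, and let $b\in\mathbb R$ bound $\bigcup_fZ_f$. We may assume that $L(\langle f,g\rangle)=\emptyset$ unless $g\le b$. For $f\in\mathbb{TF}$ set
$$\ell(f)=\max_{g\in\mathbb{TF}}|L(\langle f,g\rangle)|-1.$$
If $f\in U$, the section $L^f$ has width $\ell(f)+1$ and solves all of $Z_f$. Therefore
$$m\le\ell(f)\le n\qquad\text{for all }f\in U.\tag{$*$}$$

Choose uniformly $\Pi^0_1$ classes $P_{p,s}$ such that $p\in L(h)$ iff $h\in\bigcup_sP_{p,s}$. A *cell of level $j$* consists of a set $F$ of $j+1$ predictors and a class $C=\bigcap_{p\in F}P_{p,s(p)}$, for some numbers $s(p)$. The cells can be listed effectively, each with a recursive tree $T$ such that $C=[T]$.

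Put $C_f=\{g:\langle f,g\rangle\in C\}$, and say that the cell *meets* $f$ if $C_f\ne\emptyset$. By (F1) this is a $\Pi^0_1$ condition on $f$. Some cell of level $j$ meets $f$ iff $j\le\ell(f)$.

*Claim. From a cell one can compute a predictor $q$ such that*

(a) *$q$ is sound for every $f$ that the cell meets;*

(b) *$q$ is $I$-complete for every recursive $f$ that the cell meets and for which $\ell(f)$ is the level of the cell.*

Let $\alpha$ be the amalgam of $F$. It is sound for every member of $C$. In the situation of (b), $C_f$ is a nonempty bounded $\Pi^0_1$ class. Moreover $L(\langle f,g\rangle)=F$ for every $g\in C_f$, by the maximality of $\ell(f)$. So the reliability of $L$ gives
$$\alpha\text{ is $I$-complete for }\langle f,g\rangle\quad\text{for every }g\in C_f\cap\mathfrak M.\tag{$**$}$$

*Case 1: $I=\mathrm{EX}$.* Generate a finite or infinite sequence $h(0),h(1),\dots$ by iterating $\psi_\alpha$ from the empty string. Let $\psi_q(\sigma)$ be the first component of $h(|\sigma|)$.

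If $g\in C_f$, then $h$ is an initial part of $\langle f,g\rangle$ by soundness. This proves (a). In the situation of (b), EX-richness provides some $g\in C_f\cap\mathfrak M$. By $(**)$ the sequence $h$ is infinite, so $q$ is EX-complete for $f$.

*Case 2: $I=\mathrm{BC}$.* Given $\sigma$ of length $k$, consider the finitely many strings $\tau\le b$ of length $k$. Call $\tau$ *discarded* if $\langle\sigma,\tau\rangle\notin T$, or if for some $x<k$ the value $\psi_\alpha(\langle\sigma,\tau\rangle[x])$ is defined and differs from $\langle\sigma(x),\tau(x)\rangle$. This is an r.e. condition.

To compute $\psi_q(\sigma)$, search for a number $v$ such that each of these $\tau$ is discarded or has $\psi_\alpha(\langle\sigma,\tau\rangle)$ defined with first component $v$. Return the first $v$ found.

If $g\in C_f$ and $\sigma=f[k]$, then $g[k]$ is not discarded. So $v$ can only be $f(k)$, which proves (a).

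For (b) we first show that $C_f$ is finite. Let $g\in C_f\cap\mathfrak M$. By $(**)$, $\alpha$ predicts $\langle f,g\rangle$ from some argument $k_0$ on. Since $\alpha$ is sound on all of $C$, any member of $C_f$ that extends $g[k_0]$ equals $g$. So every member of $C_f\cap\mathfrak M$ is isolated in $C_f$.

A string has infinitely many extensions in $C_f$ iff, for every $r$, it has $r$ pairwise incomparable finite extensions that extend to members of $C_f$. Extendibility is $\Pi^0_1$, so this condition is $\Pi^0_3$. The non-isolated members of $C_f$ therefore form a bounded $\Pi^0_1(\emptyset'')$ class. If $C_f$ were infinite, this class would be nonempty by compactness. It would then meet the BC-rich domain $\mathfrak M$, a contradiction.

So $C_f$ is a finite $\Pi^0_1$ class of bounded functions. Its members are thus recursive, and $(**)$ applies to all of them. Choose $k_0$ such that $\alpha$ predicts every $\langle f,g\rangle$ with $g\in C_f$ from $k_0$ on. By König's lemma there is a $k_1\ge k_0$ with the following property: if $\tau\le b$, $|\tau|\ge k_1$, and $\langle f[|\tau|],\tau\rangle\in T$, then $\tau[k_0]=g[k_0]$ for some $g\in C_f$.

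Now let $k\ge k_1$ and $\sigma=f[k]$, and let $\tau\le b$ have length $k$. If $\langle\sigma,\tau\rangle\notin T$, then $\tau$ is discarded. Otherwise take $g$ as above. If $\tau\ne g[k]$, then $\alpha$ predicts $\langle f(x),g(x)\rangle$ at the first argument $x$ where $\tau$ and $g$ differ, so $\tau$ is discarded. If $\tau=g[k]$, then $\psi_\alpha(\langle\sigma,\tau\rangle)=\langle f(k),g(k)\rangle$. Hence the search succeeds, and the claim is proved.

Define $L^*(f)$ as follows. For each $j$ with $m\le j\le n$, take the first cell of level $j$ that meets $f$, if there is one, and put its predictor $q$ into $L^*(f)$. This is a $\Sigma^0_2$ relation. By (a) it is a list operator, and it has width $n-m+1$.

If $f$ is recursive and $L^*(f)\neq\emptyset$, then $m\le\ell(f)\le n$. So a cell of level $\ell(f)$ is used, and $L^*$ solves $f$ by (b). Thus $L^*$ is $\mathbb R$-reliable. By $(*)$ it solves all of $U$, and so $d^I_{\mathbb R}(U)\le n-m$. Q.E.D.

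**THEOREM 2.** *Let $\mathfrak M$ be an $I$-rich domain, for example $\mathbb{TF}$. Let $U,V\subseteq\mathbb R$ be nonempty, with $V$ bounded. Then*
$$d^I_{\mathfrak M}(U\times V)=d^I_{\mathfrak M}(U)+d^I_{\mathfrak M}(V).$$

*Proof.* By Proposition 2(1) it suffices to prove "$\ge$" when the left side is finite. Both terms on the right are then finite. Apply Theorem 1 to $Z=U\times V$ with $m=d^I_{\mathfrak M}(V)$, and use Proposition 2(2) for $U$. Q.E.D.

**COROLLARY 3.** *If $\mathfrak M$ is an $I$-rich domain and $V\subseteq\mathbb R$ is nonempty and bounded, then $d^I_{\mathfrak M}(V^k)=k\cdot d^I_{\mathfrak M}(V)$ for all $k\ge1$.*

### 3.3. *Limits of the Additive Law*

The case $m=0$ of Theorem 1 says that, on a rich domain, bounded side information cannot lower the odds. To break the law, we find a class of odds $1$ whose members can be given *hints* that lower the odds to $0$.

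The delicate case is BC on domains that do contain functions of PA degree. It needs a $\Pi^0_1$ class whose non-isolated members are all hard to compute. Codings of $\emptyset''$ into non-isolated points go back to Cenzer, Clote, Smith, Soare, and Wainer (1986). We prove the form that we need.

**PROPOSITION 3.** *There is an infinite $\Pi^0_1$ class $Q$ of predicates such that $0^\infty\in Q$ and every non-isolated member of $Q$ has PA degree relative to $\emptyset''$.*

*Proof.* For a binary string $\sigma$, consider the statement "no $e<|\sigma|$ has $\varphi^{\emptyset''}_e(e)=\sigma(e)$." It is $\Pi^0_3$, so we can write it as $\forall m\,A(\sigma,m)$ with $A\in\Sigma^0_2$. Let $B(\sigma)$ say that $A(\tau,m)$ holds for all prefixes $\tau$ of $\sigma$ and all $m\le|\sigma|$. Then $B$ is $\Sigma^0_2$. A predicate $a$ is as in (F3), for $X=\emptyset''$, iff $B(a[k])$ holds for all $k\ge1$.

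Write $B(\sigma)$ as $\exists w\,B^*(\sigma,w)$, where $B^*$ is $\Pi^0_1$ and each $\sigma$ has at most one witness $w$. To arrange this, let $w$ code the least ordinary witness together with the least counterexample to each smaller candidate.

Let $S$ consist of the sequences $(2w_0+a_0,\dots,2w_{k-1}+a_{k-1})$ with $a_i\in\{0,1\}$ and $B^*(a_0\cdots a_i,w_i)$ for all $i<k$. Then $S$ is an infinite co-r.e. tree, and each node has at most two immediate successors. Every infinite path through $S$ has PA degree relative to $\emptyset''$.

Let $Q$ consist of the predicates $z$ such that $(y_0,\dots,y_{k-1})\in S$ whenever $z$ begins with $0^{y_0}1\cdots0^{y_{k-1}}1$. This is a $\Pi^0_1$ class. Each node of $S$ gives a member $0^{y_0}1\cdots0^{y_{k-1}}10^\infty$, and the root gives $0^\infty$. These members are isolated, because $S$ is finitely branching. Every other member computes a path through $S$. Q.E.D.

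The next construction runs a diagonalization in the style of Barzdin (1974), but allows it to act only where $Q$ appears to branch.

**THEOREM 4.** *There are a $\Sigma^0_2$ class $K$ of recursive predicates and a $\Sigma^0_2$ class $J$ of pairs of predicates with the following properties.*

1. *$K\in\mathrm{EX}_{\rm team}(2)$ and $K\in\mathrm{BC}^1$, but $K\notin\mathrm{BC}$.*
2. *For every $g\in K$ there is a recursive predicate $z$ with $\langle g,z\rangle\in J$.*
3. *One predictor is sound for all members of $J$, and is BC-complete for every member of $J$ that does not have PA degree relative to $\emptyset''$.*

*Proof.* Let $Q=[T]$ be the class of Proposition 3, with $T$ a recursive binary tree. Call a string $\rho$ *splitting* if both $\rho0$ and $\rho1$ extend to members of $Q$. For $t>|\rho|$, call it *$t$-splitting* if both have extensions of length $t$ in $T$. So $\rho$ is splitting iff it is $t$-splitting for all $t>|\rho|$. Since $Q$ is infinite, there are arbitrarily long splitting strings.

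Define a recursive tree $D$ whose nodes of length $t$ are of two kinds:

(i) $\langle0^t,\zeta\rangle$, where $\zeta\in T$ and $|\zeta|=t$;

(ii) $\langle0^k10^{t-k-1},\rho0^{t-k}\rangle$, where $|\rho|=k<t$ and $\rho$ is $t$-splitting.

The paths through $D$ are the pairs $\langle0^\infty,z\rangle$ with $z\in Q$, and the pairs $\langle0^{|\rho|}10^\infty,\rho0^\infty\rangle$ with $\rho$ splitting. Paths of the second kind are isolated in $[D]$. A path $\langle0^\infty,z\rangle$ is isolated in $[D]$ if $z$ is isolated in $Q$, because no splitting string extends an isolating prefix of $z$. Hence every non-isolated member of $[D]$ has PA degree relative to $\emptyset''$.

For each $e$ we construct strings $\nu_s=\langle\gamma_s,\zeta_s\rangle$, starting with $\nu_0=\langle0^e1,0^{e+1}\rangle$.

*Stage $s$.* Perform rounds $t=1,2,\dots$. Round $t$ succeeds if $D$ has a node $\eta$ of kind (ii) and length $t$ whose parameter $k$ satisfies $\psi_e(\gamma_s0^k)=0$ within $t$ steps. At the first success, take the first such $\eta$, set $\nu_{s+1}=\nu_s\eta$, and go to stage $s+1$.

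Let $J_e$ consist of the functions $h$ that extend every defined $\nu_s$ and satisfy $h[|\nu_s|+t]\in\nu_sD$ for every failed round $t$ of every stage $s$. These classes are uniformly $\Pi^0_1$. There are two possibilities.

- If all stages end, then $J_e$ consists of the single recursive function $\bigcup_s\nu_s$. Call its first component $g_e$.
- If stage $s$ never ends, then $J_e=\nu_s[D]$.

Let $K_e$ be the set of first components of members of $J_e$. Put $J=\bigcup_eJ_e$ and $K=\bigcup_eK_e$. Both classes are $\Sigma^0_2$, the latter by (F1). If stage $s$ never ends, the members of $K_e$ are $\gamma_s0^\infty$ and certain functions $\gamma_s0^k10^\infty$. Property (2) now follows from the description of $[D]$ and from $0^\infty\in Q$.

For (3), the predictor waits until its input reveals $e$. It then predicts one of the four possible next values as soon as the other three are found to have no extension in $J_e$. By compactness, this is an r.e. event. The predictor is sound on $J$ and BC-complete for every isolated member of $J_e$. This proves (3).

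It remains to prove (1). Each member of $K_e$ is either $g_e$, for which a program can be computed from $e$, or has finite support. So two EX-machines suffice.

Suppose that $M$ BC-identifies $K$, and choose $e$ with $\psi_e(\sigma)=\varphi_{M(\sigma)}(|\sigma|)$. If all stages end, each of them produces a wrong prediction on $g_e$. If stage $s$ never ends, then $\psi_e(\gamma_s0^{|\rho|})$ is undefined or nonzero for every splitting $\rho$, so $M$ fails on $\gamma_s0^\infty\in K$. Hence $K\notin\mathrm{BC}$.

For $\mathrm{BC}^1$-identification, read $e$ from the input $g[x]$ and simulate $x$ rounds of the construction in all, reaching stage $s$, say. Output the following program. On $y<|\gamma_s|$ it returns $\gamma_s(y)$. On other $y$ it returns $0$ if the first $y-|\gamma_s|+1$ rounds of stage $s$ fail, and otherwise it tries to compute $g_e(y)$.

If all stages end, every such program differs from $g_e$ at most at the single $1$ added in stage $s$. If some stage $s$ never ends, almost all the programs compute $\gamma_s0^\infty$, which differs from each member of $K_e$ in at most one place. Q.E.D.

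**COROLLARY 5.** *$d^I_{\mathfrak M}(K^n)=n$ for every domain $\mathfrak M$, both types $I$, and all $n\ge1$.*

*Proof.* The class $K^n$ is $\Sigma^0_2$, so by Proposition 2(3) its odds do not depend on $\mathfrak M$. Theorem 4(1) gives odds $1$ for $K$. Apply Corollary 3 on $\mathbb{TF}$. Q.E.D.

**PROPOSITION 4.** *For every domain $\mathfrak M$ and type $I$ there is a class $H\subseteq\mathbb R$ with $d^I_{\mathfrak M}(H)=0$ such that every $g\in K$ has a hint, that is, a $z$ with $\langle g,z\rangle\in H$. If $\mathfrak M$ is not $I$-rich, the hints can be taken to be predicates.*

*Proof.* For total $\varphi_e$ let $y_e(x)=\langle e,\Phi_e(x)\rangle$. The class of all $\langle\varphi_e,y_e\rangle$ with $\varphi_e$ total is $\Pi^0_1$ and belongs to EX (cf. Blum and Blum, 1975). It therefore has odds $0$ on every domain. This proves the first assertion.

Suppose that $I=\mathrm{BC}$ and $\mathfrak M$ is not BC-rich. Take $H=J\cap\mathbb R$. Let $L(h)$ consist of the predictor of Theorem 4(3) if $h\in J$, and let it be empty otherwise. This list operator has width $1$, solves all of $H$, and is $\mathfrak M$-reliable.

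Suppose that $I=\mathrm{EX}$ and $\mathfrak M$ is not EX-rich. We use the familiar coding by the leaves of a Kleene tree. Let $T_0$ be a recursive binary tree whose paths are the predicates in (F3) for $X=\emptyset$. The minimal binary strings outside $T_0$ form a recursive prefix-free set. This set is infinite, since otherwise $T_0$ would have a recursive path. List it without repetition as $\lambda_0,\lambda_1,\dots$, and put
$$\kappa(y)=\lambda_{y(0)}\lambda_{y(1)}\cdots.$$
A predicate in $\mathfrak M$ has no tail in $[T_0]$, so it equals $\kappa(y)$ for a unique $y\in\mathbb{TF}$.

Let $H=\{\langle\varphi_e,\kappa(y_e)\rangle:\varphi_e\text{ total}\}$. Reading $e$ from the second component shows that $H\in\mathrm{EX}$. Let $W$ consist of the pairs $\langle g,z\rangle$ in which $z$ is a predicate and the following holds: whenever $z$ begins with $\lambda_{v_0}\cdots\lambda_{v_x}$ and $e$ is the first component of $v_0$, we have $v_x=\langle e,\Phi_e(x)\rangle$ and $g(x)=\varphi_e(x)$. Each instance of this condition is decidable, so $W$ is $\Pi^0_1$. Finally, $W\cap\mathfrak M\subseteq H\subseteq W$, and Proposition 1 applies. Q.E.D.

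**THEOREM 6.** *Let $\mathfrak M$ be a domain and $n\ge1$. There is a class $U\subseteq\mathbb R$ with $U\notin\mathrm{BC}_{\rm team}(n)$ and*
$$d^I_{\mathfrak M}(U^k)=n\qquad\text{for all }k\ge1.$$
*If $\mathfrak M$ is not $I$-rich, $U$ can be taken to be a class of predicates.*

*Proof.* Take $H$ from Proposition 4, with an envelope $W_H$ and an IIM $M_H$ that $I$-identifies $H\cup(W_H\cap\mathfrak M)$.

For $n$-tuples of functions $G_0,Y_0,\dots,G_{j-1},Y_{j-1},G_j$, let $[G_0,Y_0,\dots,G_j]$ be the following function. It begins with $0^j1$. It then lists the values of all these $(2j+1)n$ functions at $0$, then their values at $1$, and so on. It is a predicate if all the entries are.

List all teams of $n$ IIMs. Suppose that recursive tuples $G_0,Y_0,\dots,G_{j-1},Y_{j-1}$ have been chosen. The $j$th team cannot BC-identify $[G_0,Y_0,\dots,Y_{j-1},G]$ for every $G\in K^n$. Otherwise we would get $K^n\in\mathrm{BC}_{\rm team}(n)$, contrary to Corollary 5. Choose $G_j\in K^n$ for which the team fails, and set
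$$u_j=[G_0,Y_0,\dots,Y_{j-1},G_j].$$
Let $Y_j$ consist of hints for the entries of $G_j$, chosen as predicates if $\mathfrak M$ is not $I$-rich.

Put $U=\{u_j:j\in\mathbb N\}$. Then $U\notin\mathrm{BC}_{\rm team}(n)$, and so $d^I_{\mathfrak M}(U^k)\ge n$ by Proposition 2(1).

For the upper bound, fix $k$. Let $W$ consist of all $\langle f_1,\dots,f_k\rangle$ for which there are numbers $j_1,\dots,j_k$, with maximum $j$, and $n$-tuples $\tilde G_0,\tilde Y_0,\dots,\tilde G_j$ such that:

- $f_i=[\tilde G_0,\tilde Y_0,\dots,\tilde G_{j_i}]$ for each $i$;
- for $l<j$, each pair of corresponding entries of $\tilde G_l$ and $\tilde Y_l$ lies in $W_H$;
- $\tilde G_j\in K^n$.

The tuples can be read off from any $f_i$ with $j_i=j$. Hence $W$ is $\Sigma^0_2$, and it contains $U^k$. For a member of $U^k\cup(W\cap\mathfrak M)$, all the pairs in the second condition lie in $H\cup(W_H\cap\mathfrak M)$.

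By Corollary 5, some team of $n+1$ IIMs EX-identifies $K^n$. For each of its members we build an IIM. It reads $j_1,\dots,j_k$, runs $M_H$ on each of the $nj$ pairs, and runs that member on $\tilde G_j$. It then combines the current hypotheses, by a fixed recursive rule, into a program for $\langle f_1,\dots,f_k\rangle$. These $n+1$ machines $I$-identify $U^k\cup(W\cap\mathfrak M)$ as a team. Thus $d^I_{\mathfrak M}(U^k)\le n$. Q.E.D.

Theorems 2 and 6 together give the characterization.

**THEOREM 7.** *Let $\mathfrak M\subseteq\mathbb{TF}$ be closed downward under Turing reducibility, let $I\in\{\mathrm{EX},\mathrm{BC}\}$, and write $d=d^I_{\mathfrak M}$. The following are equivalent.*

1. *$d(U\times V)=d(U)+d(V)$ for all nonempty $U,V\subseteq\mathbb R$ with $V$ bounded.*
2. *No class $U$ of recursive predicates has $d(U^k)=1$ for all $k\ge1$.*
3. *$\mathfrak M$ contains a function of PA degree (if $I=\mathrm{EX}$), or of PA degree relative to $\emptyset''$ (if $I=\mathrm{BC}$).*

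*Proof.* Theorem 2 gives (3) ⇒ (1). The implication (1) ⇒ (2) is immediate. Theorem 6 with $n=1$ gives (2) ⇒ (3). Q.E.D.

### 3.4. *Hierarchy Results*

Reliability can cost nothing for one function and arbitrarily much for several functions from the same class.

**COROLLARY 8.** *There is a class $U$ of recursive predicates such that, for all $k\ge1$, both types $I$, and every nonempty domain $\mathfrak M$,*
$$d^I_\emptyset(U^k)=1\qquad\text{and}\qquad d^I_{\mathfrak M}(U^k)=k.$$

*Proof.* Define $u_j=0^{e_j}1g_j$ inductively. The number $e_j$ exceeds all earlier $e_i$ and codes a table that gives, for each $i<j$, the number $e_i$ and a program for $u_i$. The function $g_j\in K$ is chosen so that the $j$th IIM does not BC-identify $u_j$. This is possible because $K\notin\mathrm{BC}$. So $U=\{u_j:j\in\mathbb N\}$ is not in BC.

In a tuple from $U^k$, the entry with the largest $e_j$ supplies programs for all entries different from it. Its own tail is identified by the two machines for $K$. Hence $d^I_\emptyset(U^k)=1$.

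The class $\{0^e1g:e\in\mathbb N,\ g\in K\}$ is $\Sigma^0_2$, contains $U$, and lies in $\mathrm{EX}_{\rm team}(2)$. So $d^I_{\mathbb{TF}}(U)=1$. Now apply Corollary 3 and Proposition 2(2). Q.E.D.

Kinber and Zeugmann (1991, Section 3.4) asked whether reliability on $\mathbb{TF}$ is more restrictive than reliability on $\mathbb R$ at the frequencies $1/m$ with $m\ge2$. They also asked whether the types $\mathfrak M\text{-RBC}^a$ form a proper hierarchy. Both answers are positive.

**COROLLARY 9.** *For every $m\ge1$ there is a bounded class in*
$$\mathbb R\text{-REX}_{\rm freq}(1/2)\setminus\mathbb{TF}\text{-RBC}_{\rm freq}(1/m).$$
*Hence $\mathbb{TF}\text{-R}I_{\rm freq}(1/m)$ is properly contained in $\mathbb R\text{-R}I_{\rm freq}(1/m)$ for all $m\ge2$.*

*Proof.* Take the class $U$ of predicates from Theorem 6 for $n=1$, $I=\mathrm{EX}$, and $\mathfrak M=\mathbb R$. Then $d^{\rm EX}_{\mathbb R}(U^m)=1$. Since $U\notin\mathrm{BC}$, Corollary 3 gives $d^{\rm BC}_{\mathbb{TF}}(U^m)\ge m$. Q.E.D.

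**COROLLARY 10.** *For $a\ge1$ we have $K^a\in\mathbb{TF}\text{-RBC}^a\setminus\mathrm{BC}_{\rm team}(a)$. Hence $\mathfrak M\text{-RBC}^{a-1}$ is properly contained in $\mathfrak M\text{-RBC}^a$ for every domain $\mathfrak M$.*

*Proof.* Run the $\mathrm{BC}^1$-machine for $K$ on each coordinate. Almost all combined hypotheses have at most $a$ anomalies. Obtain error messages from the $\Sigma^0_2$ class $K^a$ as in Proposition 1. Corollary 5 shows that $K^a\notin\mathrm{BC}_{\rm team}(a)$. The second assertion follows from Daley's (1983) inclusion $\mathrm{BC}^{a-1}\subseteq\mathrm{BC}_{\rm team}(a)$. Q.E.D.

### 3.5. *Conclusions and Open Problems*

A machine that is reliable on a rich domain cannot profit from bounded side information, because it has to answer for all the side information that its envelope admits. For EX, one admissible partner in $\mathfrak M$ is enough to remove the side information. For BC, one must also exclude infinitely many partners whose predictions begin later and later. Excluding them is what costs two jumps.

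Three questions remain. First, which unbounded classes $V$ satisfy the additive law on $\mathbb{TF}$ against every $U$? Theorem 6 shows that not all do. Second, is there an additive law for frequency identification with anomalies, and what is its threshold? Third, the width of a list operator can be replaced by an ordinal counter. Do the resulting transfinite odds of bounded classes combine by the natural sum of ordinals?

## SUMMARY

*Validity of $d^I_{\mathfrak M}(U\times V)=d^I_{\mathfrak M}(U)+d^I_{\mathfrak M}(V)$ for all nonempty classes of the stated kind*

| Domain $\mathfrak M$ | EX, $V$ bounded | BC, $V$ bounded | EX or BC, no bound |
|---|---|---|---|
| $\emptyset$ (no reliability) | fails | fails | fails |
| $\mathbb R$ | fails | fails | fails |
| functions recursive in $\emptyset'$ | holds | fails | fails |
| functions recursive in $\emptyset''$ | holds | fails | fails |
| functions recursive in $\emptyset'''$ | holds | holds | fails |
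| $\mathbb{TF}$ | holds | holds | fails |

## REFERENCES

BARZDIN, YA. M. (1974), Two theorems on the limiting synthesis of functions, *in* "Theory of Algorithms and Programs I," pp. 82–88, Latvian State University.

BEIGEL, R. (1987), "Query-Limited Reducibilities," Ph.D. thesis, Stanford University.

BLUM, L., AND BLUM, M. (1975), Toward a mathematical theory of inductive inference, *Inform. and Control* **28**, 125–155.

CASE, J., AND SMITH, C. H. (1983), Comparison of identification criteria for machine inductive inference, *Theoret. Comput. Sci.* **25**, 193–220.

CENZER, D., CLOTE, P., SMITH, R. L., SOARE, R. I., AND WAINER, S. S. (1986), Members of countable $\Pi^0_1$ classes, *Ann. Pure Appl. Logic* **31**, 145–163.

DALEY, R. (1983), On the error correcting power of pluralism in BC-type inductive inference, *Theoret. Comput. Sci.* **24**, 95–104.

HANNEKE, S., MORAN, S., AND WAKNINE, T. (2024), Open problem: Direct sums in learning theory, *Proc. Mach. Learn. Res.* **247**.

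JOCKUSCH, C. G., JR., AND SOARE, R. I. (1972), $\Pi^0_1$ classes and degrees of theories, *Trans. Amer. Math. Soc.* **173**, 33–56.

KINBER, E., SMITH, C. H., VELAUTHAPILLAI, M., AND WIEHAGEN, R. (1993), On learning multiple concepts in parallel, *in* "Proceedings of the Sixth Annual Conference on Computational Learning Theory."

KINBER, E., AND ZEUGMANN, T. (1991), One-sided error probabilistic inductive inference and reliable frequency identification, *Inform. and Comput.* **92**, 253–284.

MINICOZZI, E. (1976), Some natural properties of strong-identification in inductive inference, *Theoret. Comput. Sci.* **2**, 345–360.

PITT, L. (1989), Probabilistic inductive inference, *J. Assoc. Comput. Mach.* **36**, 383–433.

PODNIEKS, K. M. (1974), Comparing various concepts of function prediction and program synthesis, I, *in* "Theory of Algorithms and Programs I," pp. 68–81, Latvian State University.

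ROGERS, H., JR. (1967), "Theory of Recursive Functions and Effective Computability," McGraw–Hill, New York.

SIMPSON, S. G. (1977), Degrees of unsolvability: A survey of results, *in* "Handbook of Mathematical Logic" (J. Barwise, Ed.), pp. 631–652, North-Holland, Amsterdam.

SMITH, C. H. (1982), The power of pluralism for automatic program synthesis, *J. Assoc. Comput. Mach.* **29**, 1144–1165.

TANTAU, T. (2003), "On Structural Similarities of Finite Automata and Turing Machine Enumerability Classes," doctoral thesis, Technische Universität Berlin.
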